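# A sharp relaxation threshold for the last-iterate rate of general contraction methods for Lipschitz monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The general contraction methods for monotone variational inequalities move along a convex combination of two geminate directions. Their step length is computed in each iteration and multiplied by a relaxation factor $\gamma\in(0,2)$. We determine for which $\gamma$ the residual of the last iterate keeps the exponent $1/2$ of the extragradient method. We assume that the mapping is monotone and $L$-Lipschitz on the whole space, that the prediction parameter $\beta$ is constant with $\beta L\le\nu<1$, and that the second (extragradient) direction has positive weight. The dimension-free worst-case exponent then equals $1/2$ if and only if $\gamma(1+\nu^2)\le2$. Under strict inequality the worst-case residual is $\Theta(k^{-1/2})$. Above the threshold it is polynomially larger, already for unconstrained problems whose dimension grows with $k$. As $\gamma\to2$, the upper limit of the exponent is at most $1/4$. Capping the step length restores the rate $O(k^{-1/2})$.

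**Keywords** Variational inequality · Monotone · Contraction methods · Relaxation factor · Last-iterate rate

## 1 Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex. We look for $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad \langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Throughout, $F$ is monotone and $L$-Lipschitz on all of $R^n$, and the solution set $\Omega^*$ is nonempty. The parameter $\beta>0$ is constant and satisfies $\beta L\le\nu$, where $0<\nu<1$.

Starting from $u^0\in\Omega$, a contraction method computes a predictor and two geminate directions,

$$\tilde u^k=P_\Omega[u^k-\beta F(u^k)],\qquad d_1^k=u^k-\tilde u^k-\beta(F(u^k)-F(\tilde u^k)),\qquad d_2^k=\beta F(\tilde u^k).$$

For a fixed $t\in[0,1]$, the new iterate is

$$u^{k+1}=P_\Omega\big[u^k-\alpha_k\big((1-t)d_1^k+td_2^k\big)\big]. \tag{1.2}$$

In the terminology of He, Liao and Wang [8], the *primary* methods take $\alpha_k=1$. For $t=1$ this is the extragradient method [10]. The *general* methods take

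$$\alpha_k=\gamma\alpha_k^*,\qquad \alpha_k^*=\frac{\langle u^k-\tilde u^k,d_1^k\rangle}{\|d_1^k\|^2},\qquad\gamma\in(0,2). \tag{1.3}$$

If $u^k=\tilde u^k$, we put $\alpha_k^*=1$, and the iteration is stationary. Such step lengths go back to [6, 7, 13, 14]. On the basis of one-step estimates and experiments, [8] recommends $t=1$ and $\gamma\in[1.8,1.95]$. Those estimates leave open what the computed step does to the rate at which the iterates become accurate.

For all $\gamma\in(0,2)$, the contraction property gives $\min_{j\le k}\|u^j-\tilde u^j\|=O(k^{-1/2})$. Cai, Gu and He [2] proved an $O(1/k)$ bound for the gap at an averaged point. The last iterate is more difficult. For the extragradient method its residual is of order $k^{-1/2}$. This was shown by Golowich et al. [4] without constraints and with a Lipschitz Jacobian, by Gorbunov, Loizou and Gidel [5] without the Jacobian assumption, and by Cai, Oikonomou and Zheng [3] with constraints. Further extensions are given in [15, 16]. The proofs in [3, 5, 15, 16] rest on a residual-type quantity that decreases in every iteration, and they do not cover the step (1.3).

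Let $\mathcal R_k$ be the supremum of $\|u^k-\tilde u^k\|/\operatorname{dist}(u^0,\Omega^*)$ over all dimensions, all problems as above and all $u^0\in\Omega\setminus\Omega^*$, for fixed $\nu,\gamma,t$. Our main result is the following.

**Theorem 1.1** *Consider the general contraction method (1.2)–(1.3) with $t\in(0,1]$.*

1. *If $\gamma(1+\nu^2)<2$, then $\mathcal R_k=\Theta(k^{-1/2})$.*
2. *If $\gamma(1+\nu^2)=2$, then $\mathcal R_k=k^{-1/2+o(1)}$.*
3. *If $\gamma(1+\nu^2)>2$, there are $a,c>0$ such that $\mathcal R_k\ge ck^{-(1-a)/2}$ for all large $k$. For fixed $\nu$, any given $a<1/2$ is attained for all $\gamma$ sufficiently close to $2$.*

Below the threshold, the residual therefore stays under $\epsilon$ after $O(\epsilon^{-2})$ iterations. For $\gamma$ near $2$, almost $\epsilon^{-4}$ iterations can be necessary. The value $\gamma=1.8$ is above the threshold as soon as $\nu>1/3$.

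The threshold has a simple explanation. When a slow drift dominates the residual, (1.3) can return $\alpha_k\approx\gamma$. A rotation of strength $\nu$ superposed on the drift is damped by this step only if $\gamma(1+\nu^2)<2$. Otherwise the rotation can sustain itself, and it can be used to transfer energy to faster and faster drifts. Our upper bound needs no quantity that decreases in every step. It applies the contraction inequality in frames that move with the iterates, over many time scales.

We use two known facts. The first combines the transportation formula of [1] with an estimate for enlargements of Lipschitz mappings as in [11].

**Lemma 1.1** *Let $F$ be monotone and $1$-Lipschitz on $R^n$. For $u,u'\in R^n$ and $\theta\in[0,1]$,*

$$\|F(u+\theta(u'-u))-F(u)-\theta(F(u')-F(u))\|^2\le4\theta\langle F(u')-F(u),u'-u\rangle .$$

*Proof* Put $\bar u=(1-\theta)u+\theta u'$, $\bar F=(1-\theta)F(u)+\theta F(u')$ and $d=F(\bar u)-\bar F$. Averaging the monotonicity inequalities for $(p,u)$ and $(p,u')$ gives

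$$\langle F(p)-\bar F,p-\bar u\rangle\ge-\theta(1-\theta)\langle F(u')-F(u),u'-u\rangle .$$

For $p=\bar u-d/2$, the left side is at most $-\|d\|^2/4$. □

The second is the Kirszbraun–Valentine theorem [9, 17], applied to $I-2G/\kappa$. See [12] for its use in worst-case analysis.

**Lemma 1.2** *Let $\kappa>0$. Let $G$ map a subset of a real Hilbert space into that space, with*

$$\langle G(u)-G(u'),u-u'\rangle\ge\kappa^{-1}\|G(u)-G(u')\|^2 \tag{1.4}$$

*for all $u,u'$ in the subset. Then $G$ has a monotone, $\kappa$-Lipschitz extension to the whole space.*

Section 2 collects the basic inequalities. Section 3 proves parts 1 and 2 of Theorem 1.1, and Sect. 4 proves part 3. Section 5 contains concluding remarks.

## 2 Basic inequalities

Replacing $F$ by $\beta F$, we assume from now on that $\beta=1$ and that $F$ is $\nu$-Lipschitz. In Sects. 2 and 3, $t\in(0,1]$ and one of the following conditions holds.

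- **(S)** $\gamma(1+\nu^2)<2$, and $\underline\alpha\le\alpha_k\le\gamma\max\{1,\alpha_k^*\}$ for some $\underline\alpha>0$ and all $k$.
- **(C)** $\gamma(1+\nu^2)=2$, and $\alpha_k=\gamma\alpha_k^*$ for all $k$.

The letter $C$ denotes positive constants that depend only on $\nu,\gamma,t,\underline\alpha$.

### 2.1 One iteration

Write $x_k=u^k$, $y_k=\tilde u^k$, $R=\operatorname{dist}(u^0,\Omega^*)$, and

$$r_k=x_k-y_k,\qquad e_k=F(x_k)-F(y_k),\qquad v_k=r_k-e_k,$$

$$w_k=(x_k-x_{k+1})/\alpha_k,\qquad z_k=x_{k+1}-y_k=r_k-\alpha_kw_k .$$

The two projections provide normal vectors $\tilde c_k\in N_\Omega(y_k)$ and $c_k\in N_\Omega(x_{k+1})$ such that $v_k=F(y_k)+\tilde c_k$ and $w_k=F(y_k)+(1-t)\tilde c_k+c_k$. Hence

$$w_k-v_k=c_k-t\tilde c_k,\qquad tF(y_k)+c_k=w_k-(1-t)v_k. \tag{2.1}$$

Define $B_{jk}=\langle c_j,x_{j+1}-y_k\rangle\ge0$, $\varepsilon_k=B_{kk}$, and

$$\begin{aligned}\sigma_{jk}&=\langle w_j-w_k,y_j-y_k\rangle+\varepsilon_j+\varepsilon_k\\&=\langle F(y_j)-F(y_k),y_j-y_k\rangle+(1-t)\langle\tilde c_j-\tilde c_k,y_j-y_k\rangle+B_{jk}+B_{kj}.\end{aligned} \tag{2.2}$$

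Each of the four terms in the second line lies in $[0,\sigma_{jk}]$.

If $\|e\|\le\nu\|r\|$, $\langle e,r\rangle\ge0$ and $v=r-e$, then

$$(1-\nu)\|r\|^2\le\langle r,v\rangle\le\|r\|^2,\qquad\|v\|^2\le(1+\nu^2)\langle r,v\rangle. \tag{2.3}$$

In particular $1/2\le\alpha_k^*\le1/(1-\nu)$. So $C^{-1}\le\alpha_k\le C$, and (S) includes (1.3) when $\gamma(1+\nu^2)<2$. We also use the identity behind Theorem 3.1 of [8], valid for arbitrary vectors:

$$\langle w,2r-\alpha w\rangle-2\langle w-v,r-\alpha w\rangle=2\langle v,r\rangle-\alpha\|v\|^2+\alpha\|w-v\|^2. \tag{2.4}$$

**Lemma 2.1** *We have $\sum_k\|r_k\|^2\le CR^2$. Moreover, for every $k$,*

$$0\le\varepsilon_k\le\langle w_k-v_k,z_k\rangle\le C\|r_k\|^2,\qquad\alpha_k\|w_k\|^2\le2\langle w_k,r_k\rangle,$$

$$C^{-1}\|r_k\|\le\|w_k\|\le C\|r_k\|,\qquad\|r_{k+1}\|\le C\|r_k\|.$$

*Proof* Since $\langle\tilde c_k,z_k\rangle\le0$, (2.1) gives $\varepsilon_k\le\langle w_k-v_k,z_k\rangle$. By (2.3), (2.4) and the condition on $\alpha_k$,

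$$\langle w_k,2r_k-\alpha_kw_k\rangle-2\varepsilon_k\ge2\langle v_k,r_k\rangle-\alpha_k\|v_k\|^2\ge C^{-1}\|r_k\|^2. \tag{2.5}$$

This yields the bounds on $w_k$, and then the upper bound on $\langle w_k-v_k,z_k\rangle$. The map $x\mapsto x-P_\Omega[x-F(x)]$ is $3$-Lipschitz, which gives the bound on $r_{k+1}$. For $u^*\in\Omega^*$,

$$\langle w_k,y_k-u^*\rangle+\varepsilon_k=\langle F(y_k)+(1-t)\tilde c_k,y_k-u^*\rangle+\langle c_k,x_{k+1}-u^*\rangle\ge0.$$

Together with (2.5), this gives $\|x_k-u^*\|^2-\|x_{k+1}-u^*\|^2\ge C^{-1}\|r_k\|^2$. Summing over $k$ completes the proof. □

### 2.2 Two points of the path at a fixed lag

Let $\tau_k=\sum_{j<k}\alpha_j$. We regard each sequence as a step function of $\tau$, equal to its $k$-th term on $[\tau_k,\tau_{k+1})$. On this interval put $\theta=\tau-\tau_k$ and $X=x_k-\theta w_k$. Then $X$ is continuous, $\dot X=-w$, and $y-X=\theta w-r$.

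For real $m$ write $S_mf(\tau)=f(\tau+m)$ and $\Delta_mf=S_mf-f$. Let $\sigma_m(\tau)$ be the quantity (2.2) for the indices at the times $\tau$ and $\tau+m$. For $\Phi_m=\|\Delta_mX\|^2$ we obtain, almost everywhere,

$$\tfrac12\dot\Phi_m+\sigma_m=\varepsilon+S_m\varepsilon+\langle\Delta_mw,\Delta_m(\theta w-r)\rangle. \tag{2.6}$$

Fix $s\ge s_0$ and $T\ge4s$, where $s_0$ is a sufficiently large constant. Let $\chi$ be continuous, equal to $1$ on $[T-2s,T+2s]$, zero outside $[T-3s,T+3s]$, and linear in between. Put

$$D=\int_{T-4s}^{T+4s}\|r\|^2d\tau,\qquad[f]=\frac1D\int\chi^2f\,d\tau .$$

We may assume $D>0$. All shifts below are $O(\sqrt s)$, so only times in $[T-4s,T+4s]$ occur. Since $|\dot\chi|\le1/s$, we have

$$[S_mf]=[f]+O(|m|/s) \tag{2.7}$$

whenever $|f|$ is at most $C$ times an average of such shifts of $\|r\|^2$.

**Lemma 2.2** *For $|m|,|m'|\le4\sqrt s$,*

$$\big|[S_{m'}\dot\Phi_m]\big|\le Cm^2/s,\qquad[S_{m'}\sigma_m]+[S_{m'}|\dot\Phi_m|]\le C.$$

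*Proof* The first bound follows by integration by parts, because $\Phi_m$ is at most $m^2$ times the mean of $\|w\|^2$ between $\tau$ and $\tau+m$. The right side of (2.6) is at most $C(\|r\|^2+S_m\|r\|^2)$ in modulus. Since $\sigma_m\ge0$, the second bound follows from the first. □

## 3 The convergence rate at and below the threshold

### 3.1 Contraction in a moving frame

Fix a scale $M\in[s^{1/4},\sqrt s]$. We call a vector function $f$ *bounded* if $[\|f\|^2]\le C$, and *small* if $[\|f\|^2]\le C/M$. We call a scalar function $f$ *negligible* if $[|f|]\le CM^{-1/2}$. The inner product of a small and a bounded function is negligible. By Lemma 2.2, so is $S_{m'}\sigma_m/M$.

The sign $\approx$ means equality up to a small vector function or a negligible scalar function. The sign $\preceq$ means $\le$ up to a negligible function.

Let $\operatorname{av}$ denote the mean over $\{m:M\le|m|\le2M\}$. For such $m$ define the bounded functions

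$$p_m=-\frac{\Delta_my}m,\qquad b_m=-\frac{\Delta_mF(y)}m,\qquad q=p_{-M},\qquad b=b_{-M},\qquad\bar w=\operatorname{av}S_mw .$$

The vector $q$ is the velocity of the frame. Relative to it, put

$$r'=r-q,\qquad w'=w-q,\qquad z'=r'-\alpha w'=z-(1-\alpha)q,\qquad h^2=\|r'\|^2+\|w'\|^2 .$$

The errors will be measured by

$$g^2=\|\bar w-q\|^2+\|p_M-q\|^2+\operatorname{av}\|p_m-q\|^2,\qquad E=g\big(g+h+(\operatorname{av}\|\Delta_mw\|^2)^{1/2}\big).$$

Finally, let

$$Q=\langle w-\bar w,2r-\alpha w\rangle-2\varepsilon .$$

Quotients $0/0$ are read as $0$.

**Lemma 3.1** *We have $\varepsilon\preceq C(h^2+E)$, and*

$$Q\succeq C^{-1}h^2-CE\ \text{ under (S)},\qquad Q\succeq C^{-1}\frac{h^4}{\|q\|^2+h^2}-CE\ \text{ under (C)}.$$

*Proof* **Step 1: the vector $b$ is almost normal.** By (2.1), $tb_m\approx\Delta_mc/m$. Since $\langle c_j,y_k-y_l\rangle=B_{jl}-B_{jk}$, Lemma 2.2 gives

$$\langle c,p_m\rangle\approx0,\qquad\langle b_m,p_{m'}\rangle\approx0,\qquad m,m'\in\{-M,M\}. \tag{3.1}$$

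For $f_k\in\{r_k,z_k\}$ we have $y_k+f_k\in\Omega$, so $\langle c_j,f_k\rangle\le B_{jk}$. Also $\langle c_k,z_k\rangle\ge0$ and $\langle c_{k-1},r_k\rangle\ge0$. By (2.1) and Lemma 2.1, $\|c_k-c_{k-1}\|\le C\|r_{k-1}\|$. Hence

$$\langle c_j-c_k,f_k\rangle\le\sigma_{jk}+C\|r_{k-1}\|^2 .$$

Dividing by $m=\pm M$, we get

$$\langle b_M,f\rangle\preceq0\preceq\langle b,f\rangle,\qquad f\in\{r,z\}. \tag{3.2}$$

By (3.1), this also holds for $f\in\{r',z'\}$.

Next, $M(b_M-b)=2F(y)-F(S_My)-F(S_{-M}y)$. The midpoint of $S_My$ and $S_{-M}y$ has distance $M\|p_M-q\|/2$ from $y$. Lemma 1.1 with $\theta=1/2$ therefore shows that $\|b_M-b\|$ is at most $g$ plus the norm of a small function. With (3.2), we conclude that

$$|\langle b,r'\rangle|+|\langle b,z'\rangle|\preceq CE. \tag{3.3}$$

**Step 2: the frame.** Since $y+q=y+(S_{-M}y-y)/M$, Lemma 1.1 with $\theta=1/M$ gives $F(y+q)\approx F(y)+b$. Put

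$$e'=F(x)-F(y+q),\qquad v'=r'-e',\qquad\varphi=\langle r',v'\rangle .$$

Because $x-(y+q)=r'$, the bounds (2.3) apply to $r'$ and $v'$. Moreover,

$$e\approx e'+b,\qquad v\approx q+v'-b,\qquad w-v\approx w'-v'+b. \tag{3.4}$$

**Step 3: components along $q$.** By (2.2), $\langle\Delta_mw,p_m\rangle\approx0$, uniformly in $m$. Averaging $\langle\Delta_mw,q\rangle\approx\langle\Delta_mw,q-p_m\rangle$ gives

$$|\langle w-\bar w,q\rangle|\preceq E. \tag{3.5}$$

We have $\langle\tilde c,q\rangle\le0\le\langle\tilde c,p_M\rangle$. So (2.1) and (3.1) give $\langle w-v,p_M\rangle\preceq0\preceq\langle w-v,q\rangle$. Using (3.4) and (3.1), we obtain

$$|\langle w-v,q\rangle|\preceq|\langle w-v,q-p_M\rangle|\approx|\langle w'-v',q-p_M\rangle|\le CE. \tag{3.6}$$

Since $v'\approx(w-\bar w)+(\bar w-q)-(w-v)+b$, it follows that

$$|\langle q,v'\rangle|\preceq\|q\|g+CE. \tag{3.7}$$

Monotonicity at $x$ and $S_{-M}y$ reads $\langle e-Mb,r-Mq\rangle\ge0$. Here $M^2\langle b,q\rangle\le\sigma_{-M}$, so $\langle e,q\rangle+\langle b,r\rangle\preceq0$. By (3.1), (3.2) and (3.4), we get $\langle e',q\rangle\preceq0$. As $r'=v'+e'$,

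$$\langle q,r'\rangle\preceq\|q\|g+CE. \tag{3.8}$$

**Step 4: the step length.** Let $\hat v$ be the shorter of $v'$ and $v'-b$. Put $V=\|\hat v\|^2$ and $P=\|q\|^2$. By (2.3), $V\le(1+\nu^2)\varphi\le2\|r'\|^2$.

At times when $\alpha\le\gamma\alpha^*$, we have $\alpha\|v\|^2\le\gamma\langle r,v\rangle$. Expand both sides by (3.4), and use (3.1), (3.3), (3.7) and (3.8). This gives

$$\alpha(P+V)\preceq\gamma(P+\varphi)+C(\|q\|g+E).$$

Multiply by $V/(P+V)$. This factor is at most $1$, is nondecreasing in $V$, and satisfies $\|q\|V/(P+V)\le\sqrt V\le Ch$. Therefore

$$\alpha V\preceq\gamma(1+\nu^2)\,\varphi\,\frac{P+\varphi}{P+(1+\nu^2)\varphi}+CE .$$

At the other times, which occur only under (S), we have $\alpha\le\gamma$ and so $\alpha V\le\gamma(1+\nu^2)\varphi$. Consequently,

$$2\varphi-\alpha V\succeq\begin{cases}(2-\gamma(1+\nu^2))\varphi-CE&\text{under (S)},\\[2pt]2\nu^2\varphi^2/(P+2\varphi)-CE&\text{under (C)}.\end{cases} \tag{3.9}$$

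**Step 5: conclusion.** By Lemma 2.1, (3.3), (3.4) and (3.6),

$$\varepsilon\le\langle w-v,z'\rangle+(1-\alpha)\langle w-v,q\rangle\preceq\langle w'-\hat v,z'\rangle+CE .$$

This proves the assertion on $\varepsilon$. By (3.5),

$$Q=\langle w-\bar w,2r'-\alpha w'\rangle+(2-\alpha)\langle w-\bar w,q\rangle-2\varepsilon\succeq\langle w',2r'-\alpha w'\rangle-2\varepsilon-CE .$$

Insert the bound on $\varepsilon$, apply (2.4) to $(r',\hat v,w')$, and use (3.3). We obtain

$$Q\succeq2\varphi-\alpha V+\alpha\|w'-\hat v\|^2-CE .$$

The quantities $\varphi+\|w'-\hat v\|^2$ and $h^2$ are comparable. The assertions on $Q$ now follow from (3.9). □

### 3.2 Decay of the oscillation

Let $\mu$ be the measure $\|\widehat{\chi w}(\omega)\|^2d\omega/(2\pi D)$ on the real line. Its mass is at most $C$. Define

$$H(M)=\int\min\{1,M^2\omega^2\}\,d\mu,\qquad G(M)=\int\min\{M^2\omega^2,(M\omega)^{-2}\}\,d\mu .$$

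Then $G\le H\le C$, and $H$ is nondecreasing. Summing geometric series gives

$$\sum_{i\ge0}G(2^{-i}M)\le CH(M). \tag{3.10}$$

Consider convolution with a signed measure that has total variation at most $C$ and support in $[-2M,2M]$. On $w$, it commutes with multiplication by $\chi$ up to an $L^2$ error $C(M/s)\sqrt D$. Also, $p_m\approx-\Delta_mX/m$, which is a moving average of $w$.

The Fourier multipliers of $\bar w$ and of these moving averages are $1+O(M|\omega|)$ and $O(1/(M|\omega|))$. For the two averages with $m=\pm M$, one minus the multiplier has modulus comparable to $\min\{1,M|\omega|\}$. Plancherel's theorem therefore gives

$$[g^2]\le CG(M)+C/M,\qquad H(M)\le C[\|w'\|^2]+C/M, \tag{3.11}$$

$$[\operatorname{av}\|\Delta_mw\|^2]+[\|w+\Delta_MX/M\|^2]\le CH(M)+C/M. \tag{3.12}$$

**Lemma 3.2** *Let $M\in[s^{1/4},\sqrt s]$ and $\iota=M^2/s+M^{-1/2}$. Then*

$$[h^2]\le C(G(M)+\iota)\ \text{ under (S)},\qquad[h^2]^2\le C(G(M)^{1/2}+\iota)\ \text{ under (C)}.$$

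*Proof* Apply $[\,\cdot\,]$ and $\operatorname{av}$ to (2.6). The set of lags is symmetric, so (2.7) and Lemma 2.2 give

$$0\le\operatorname{av}[\sigma_m]=2[\varepsilon]+2[\langle w-\bar w,\theta w-r\rangle]+O(M^2/s).$$

On each step, $w$ is constant and $\theta-\alpha/2$ has mean zero. The derivative of $\bar w$ has norm at most $(2M)^{-1}$ times a sum of four shifts of $\|w\|$. Hence replacing $\theta$ by $\alpha/2$ costs $O(1/M)$, and $[Q]\le C\iota$.

By (3.11), (3.12) and the Cauchy–Schwarz inequality,

$$[E]\le C(G+1/M)+C(G+1/M)^{1/2}([h^2]+1/M)^{1/2}. \tag{3.13}$$

Under (S), Lemma 3.1 and Young's inequality give the claim. Under (C), use $[E]\le C(G+1/M)^{1/2}$ together with

$$[h^2]^2\le\Big[\frac{h^4}{\|q\|^2+h^2}\Big]\,[\|q\|^2+h^2]\le C\Big[\frac{h^4}{\|q\|^2+h^2}\Big]. \qquad\square$$

The next proof is a hole-filling iteration in the manner of Widman [18].

**Lemma 3.3** *For $M\in[s^{1/4},\sqrt s]$ we have $H(M)\le\varpi(M/\sqrt s)$. Here $\varpi(\xi)=C\xi^\kappa$ with a constant $\kappa>0$ under (S), and $\varpi(\xi)=C(\log(2/\xi))^{-1/4}$ under (C).*

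*Proof* Since $H$ is nondecreasing, it suffices to treat $M_j=2^{-j}\sqrt s$ for $0\le j\le J=\lfloor\frac14\log_2s\rfloor$. Write $H_j$ and $G_j$ for the values at $M_j$.

Under (S), Lemma 3.2 and (3.11) give $H_j\le C(G_j+4^{-j}+2^{-J/2})$. Let $\Sigma_j=\sum_{i=j}^JH_i$. By (3.10), with a constant $C_1>1$,

$$\Sigma_j\le C_1H_j+C2^{-j/4}=C_1(\Sigma_j-\Sigma_{j+1})+C2^{-j/4}.$$

Thus $\Sigma_0\le C$ and $\Sigma_{j+1}\le(1-1/C_1)\Sigma_j+C2^{-j/4}$. Hence $H_j\le\Sigma_j\le C2^{-\kappa j}$.

Under (C), let $j\ge1$. By (3.10), some $i\in[j/2,j]$ has $G_i\le C/j$. Lemma 3.2 and (3.11) give $H_j\le H_i\le Cj^{-1/4}$. □

### 3.3 The convergence rate

We now show that the mean squared speed of the path is almost nonincreasing.

**Lemma 3.4** *Let $I_1,I_2\subset[T-2s,T+2s]$ be intervals of length at least $s/2$, with $I_1$ to the left of $I_2$. Then*

$$\frac1{|I_2|}\int_{I_2}\|w\|^2\le\frac1{|I_1|}\int_{I_1}\|w\|^2+\delta(s)\frac Ds. \tag{3.14}$$

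*The function $\delta$ depends only on $\nu,\gamma,t,\underline\alpha$. Under (S) it decays like a negative power of $s$, and under (C) it tends to zero.*

*Proof* Apply Lemmas 3.1–3.3 and (3.13) at the scale $\ell=s^{1/3}$. Since $\|r-w\|^2\le2h^2$, we get

$$[\|r-w\|^2]+[\varepsilon]+H(\ell)\le\eta^2. \tag{3.15}$$

Here $\eta=Cs^{-\kappa_1}$ with a constant $\kappa_1>0$ under (S), and $\eta=C(\log s)^{-1/32}$ under (C). We may assume $s^{-1/6}\le\eta\le1$. Put $m=\eta^{1/4}\sqrt s$, which lies in $[\ell,\sqrt s]$.

By (3.12) and (3.15), $\big[\,\big|\|w\|^2-\Phi_\ell/\ell^2\big|\,\big]\le C\eta$. By Lemma 2.2, $[|\Delta_m\Phi_\ell|]\le Cm$. Together with (2.7), these give

$$\big[\,\big|\Delta_m\|w\|^2\big|\,\big]\le C\eta+Cm/\ell^2\le C\eta. \tag{3.16}$$

In (2.6), write $\theta w-r=(\theta-1)w+(w-r)$ and use the identity

$$\langle\Delta_mw,\Delta_m((\theta-1)w)\rangle=\Big(\frac{\theta+S_m\theta}2-1\Big)\|\Delta_mw\|^2+\frac{\Delta_m\theta}2\,\Delta_m\|w\|^2 .$$

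We have $\theta\le\alpha$, and Lemma 2.1 gives $(\alpha-2)_+\|w\|\le2\|r-w\|$. Also $\|\Delta_mw\|^2\le4\|w\|^2+2\big|\Delta_m\|w\|^2\big|$, and the same holds with $S_mw$ in place of $w$ in the first term on the right. Dropping $\sigma_m\ge0$, we find

$$(\dot\Phi_m)_+\le C\Big(\varepsilon+S_m\varepsilon+(\|w\|+S_m\|w\|)(\|r-w\|+S_m\|r-w\|)+\big|\Delta_m\|w\|^2\big|\Big).$$

By (2.7), (3.15) and (3.16), $[(\dot\Phi_m)_+]\le C\eta$. So for $\tau\in I_1$ and $\tau'\in I_2$,

$$\frac{\Phi_m(\tau')}{m^2}\le\frac{\Phi_m(\tau)}{m^2}+C\eta^{1/2}\frac Ds .$$

Average over $\tau$ and $\tau'$. Then use (3.12) and Lemma 3.3 at the scale $m$ to replace $\Phi_m/m^2$ by $\|w\|^2$. This gives (3.14) with $\delta(s)=C\big(\eta^{1/2}+\varpi(\eta^{1/4})^{1/2}\big)$. □

**Theorem 3.1** *Let $t\in(0,1]$. Under (S),*

$$\|u^k-\tilde u^k\|\le\frac{CR}{\sqrt{k+1}},\qquad k\ge0 .$$

*Under (C), for every $a>0$ we have $\|u^k-\tilde u^k\|\le C_aR(k+1)^{-1/2+a}$, where $C_a$ depends only on $a,\nu,t$.*

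*Proof* Take $T=\tau_k$, which is comparable to $k$. If $T<4s_0$, Lemma 2.1 suffices. Otherwise put $s^{(j)}=2^{-j}T$. Let $A_j$ be the mean of $\|w\|^2$ on $[T-s^{(j)},T+s^{(j)}]$. For $j\ge2$, let $A_j^-$ be its mean on $[T-2s^{(j)},T-s^{(j)}]$. By Lemma 2.1, each of $A_0,A_1,A_2^-$ is at most $CR^2/T$.

For $j\ge2$ with $s^{(j)}\ge s_0$, apply Lemma 3.4 with $s=s^{(j)}$. Since $D/s\le CA_{j-2}$,

$$\max\{A_{j+1}^-,A_j\}\le A_j^-+C\delta(s^{(j)})A_{j-2}.$$

By induction,

$$A_j\le\frac{CR^2}T\prod_{i=2}^j\big(1+C\delta(s^{(i)})\big).$$

The product is bounded under (S). Under (C) it is at most $C_aT^{2a}$. Choose $j$ with $s^{(j)}\in[s_0,2s_0)$. Then $\|r_k\|^2\le C\alpha_k\|w_k\|^2\le CA_j$. □

**Remark 3.1** Let $\Omega=R^2=\mathbb C$ and $F(u)=\mathrm i\omega u$, with $\omega=k^{-1/2}\le\nu$. The step (1.3) gives

$$\|u^{j+1}\|^2=\Big(1-\frac{\gamma(2-\gamma)\omega^2}{1+\omega^2}\Big)\|u^j\|^2\ge\frac{\|u^j\|^2}{1+\omega^2}.$$

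Hence $\|u^k-\tilde u^k\|=\omega\|u^k\|\ge e^{-1/2}k^{-1/2}\|u^0\|$. With Theorem 3.1, this proves parts 1 and 2 of Theorem 1.1.

**Remark 3.2** Condition (S) covers the primary methods. It also covers every constant step $\alpha<2/(1+\nu^2)$. This is the whole range in which a constant step converges on all problems, as $F(u)=\mathrm i\nu u$ shows. Finally, for any $\gamma\in(0,2)$, it covers the capped step

$$\alpha_k=\min\{\gamma\alpha_k^*,\bar\alpha\},\qquad0<\bar\alpha<2/(1+\nu^2). \tag{3.17}$$

Since $v_k\in F(y_k)+N_\Omega(y_k)$ and $\|v_k\|\le2\|r_k\|$, Theorem 3.1 also bounds the tangent residual at $\tilde u^k$.

## 4 Slower convergence above the threshold

In this section $\Omega=R^n$. Then $d_1^k=d_2^k$, and $t$ plays no role. Apart from $x_k,y_k,r_k,v_k$, the notation is introduced afresh.

**Theorem 4.1** *Let $2/(1+\nu^2)<\gamma<2$. There are $a,c>0$ with the following property. For every sufficiently large $N$ there exist $n\le2N+3$, a monotone $\nu$-Lipschitz mapping $F:R^n\to R^n$ with $F(0)=0$, and $u^0\ne0$, such that (1.2)–(1.3) with $\beta=1$ gives*

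$$\|u^N-\tilde u^N\|\ge cN^{-(1-a)/2}\|u^0\|.$$

*For fixed $\nu$, any given $a\in(0,1/2)$ can be used for all $\gamma$ sufficiently close to $2$.*

We prescribe a trajectory on which (1.3) returns a constant $\alpha\in(2/(1+\nu^2),\gamma)$, and then interpolate $F$. Complex Hilbert spaces are given the real part of their inner product. Put

$$\lambda=\alpha(2-\alpha),\qquad\Lambda(\mu)=1-\alpha\mu(1-\mu).$$

If $F$ is multiplication by $\mu\in\mathbb C$, then an iteration with step $\alpha$ is multiplication by $\Lambda(\mu)$.

### 4.1 The fast component

We have $|\Lambda(\mathrm i\omega)|^2=1-\lambda\omega^2+\alpha^2\omega^4$. This function crosses the value $1$ with positive derivative at $\omega_0=\sqrt{2/\alpha-1}<\nu$. Also $\Lambda'(\mathrm i\omega_0)\ne0$.

Put $\kappa=(\nu-\omega_0)/2$ and fix $\vartheta\in(0,1)$. By the implicit function theorem, there is a smooth arc $\mu(\psi)$ near $\mathrm i\omega_0$, defined on a compact interval $\Psi$ of positive length, such that

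$$\Lambda(\mu(\psi))=e^{-\mathrm i\psi},\qquad0<\operatorname{Re}\mu\le\vartheta\kappa,\qquad|\operatorname{Im}\mu|\le\nu-\kappa .$$

In $L^2(\Psi;\mathbb C)$ define

$$z_k=e^{-\mathrm ik\psi},\qquad\zeta_k=(1-\mu)z_k,\qquad\mathcal M(f)=\int_\Psi\operatorname{Re}\mu\,\Big(1-\frac{\operatorname{Re}\mu}\kappa\Big)|f|^2d\psi .$$

The quadratic form $\mathcal M$ is equivalent to the squared norm.

**Lemma 4.1** *There are numbers $\chi_m\ge0$, with $\sup_m\chi_m<1$ and $\chi_m\to0$, with the following property. If $f,f'$ are different members of the family $\{z_k,\zeta_k\}$ whose indices differ by $m$, and $\rho,\rho'\ge0$, then*

$$\mathcal M(\rho f-\rho'f')\ge(1-\chi_m)\big(\mathcal M(\rho f)+\mathcal M(\rho'f')\big).$$

*Proof* The cosine of the angle between $f$ and $f'$ with respect to $\mathcal M$ depends only on their types and on the difference of their indices. It tends to zero by the Riemann–Lebesgue lemma. So it suffices to show that $f$ and $f'$ are never proportional.

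This is clear if they have the same type. Otherwise, proportionality would give $1-\mu=cZ^j$, with $Z=e^{-\mathrm i\psi}$, a constant $c\neq0$ and an integer $j$. Then $Z=1-\alpha cZ^j+\alpha c^2Z^{2j}$ on an arc, which is impossible. □

Let $\sigma=\langle\mu\zeta_k,\zeta_k\rangle>0$ and $W=\|\mu\zeta_k\|^2$. Neither depends on $k$. Since $z_{k+1}=z_k-\alpha\mu\zeta_k$ has the same norm as $z_k$, we get $\langle\mu z_k,\mu\zeta_k\rangle=\alpha W/2-\sigma$. Hence

$$\Delta:=\alpha W-\gamma\langle\mu z_k,\mu\zeta_k\rangle=\alpha(1-\gamma/2)W+\gamma\sigma>0. \tag{4.1}$$

Also $\mathcal M(\zeta_k)\ge(1-\vartheta)\sigma$. Define

$$\eta=\frac{2(1-\vartheta)(\gamma-\alpha)\sigma}{(2-\alpha)\Delta}>0 .$$

If $\alpha$ and the arc are kept fixed, then $\eta\to1-\vartheta$ as $\gamma\to2$.

### 4.2 The slow component

Let $\pi$ be the probability measure $(1-|\xi|)d\xi$ on $[-1,1]$, and put

$$\mathsf k(\tau)=\int\xi^2e^{-\tau\xi^2}d\pi(\xi),\qquad I(a,K)=\int_0^1(1-x)^{a-1}K\,\mathsf k(Kx)\,dx .$$

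**Lemma 4.2** *We have $I(a,1)\to\infty$ as $a\to0$. For each $a\in(0,1/2)$, $I(a,K)>1$ for all large $K$.*

*Proof* The first claim holds because $\mathsf k$ is positive and continuous. For the second, note that $\int_0^\infty\mathsf k=1$. Also, $\tau^{3/2}\mathsf k(\tau)$ is bounded and tends to a limit $c_0>0$. By dominated convergence,

$$\sqrt K\,(I(a,K)-1)\to c_0\Big(\int_0^1\big((1-x)^{a-1}-1\big)x^{-3/2}dx-2\Big).$$

The last integral is strictly decreasing in $a$. For $a=1/2$ it equals $2$, since $2(1-\sqrt{1-x})/\sqrt x$ is an antiderivative. □

We can therefore fix $a\in(0,1/2)$ and $K$ such that

$$\eta\,I(a,K)>1. \tag{4.2}$$

If instead $a\in(0,1/2)$ is given, first choose $K$ and $\vartheta$ with $(1-\vartheta)I(a,K)>1$. Then fix $\alpha\in(2/(1+\nu^2),2)$ and the arc. Now (4.2) holds for all $\gamma$ close to $2$.

Put $\Theta(\tau)=\tau^{-1-a}K\,\mathsf k(K(1-1/\tau))$, so that $\int_1^\infty\Theta=I(a,K)$. Choose $\eta'\in(0,\eta)$, $\lambda'>\lambda$ and $\Sigma>1$ with

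$$\eta'\frac\lambda{\lambda'}\int_1^\Sigma\Theta(\tau)\,d\tau>1. \tag{4.3}$$

We use three large integers $m_0,J,s_0$, chosen in this order, and any $N\ge s_0$. The symbol $o(1)$ denotes a scalar or vector that these choices make as small as we wish, uniformly in $N$ and in all indices. Set

$$s_k=N+s_0-k,\qquad P_k=s_k^{-a},\qquad\phi(m)=\min\{1,\max\{m,0\}/J\}.$$

The slow space is the orthogonal sum of $\mathbb C$ and $N+1$ copies of $L^2(\pi;\mathbb C)$, numbered $l=0,\dots,N$. Let $A$ be multiplication by $\mathrm iN^{-1/2}$ on $\mathbb C$. On the $l$-th copy let it be multiplication by $\mathrm i\omega_l$, where $\omega_l=\xi\sqrt{K/(\lambda's_l)}$. Thus $A$ is skew and $\|A\|=o(1)$. Define $X_k$ by its components

$$X_k^{\mathbb C}=C_*N^{(1-a)/2}\Lambda(\mathrm iN^{-1/2})^k,\qquad X_k^{(l)}=\sqrt{P_l}\,\phi(k-l)\,\Lambda(\mathrm i\omega_l)^{k-l},$$

where $\eta'\lambda C_*^2e^{-\lambda'}=\Sigma^a$. With $Y_k=X_k-AX_k$, we have

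$$(X_k-X_{k+1})/\alpha=AY_k+f_k. \tag{4.4}$$

Here $f_k^{(l)}=-\sqrt{P_l}\,\Lambda(\mathrm i\omega_l)^{k+1-l}/(\alpha J)$ if $0\le k-l<J$, and all other components of $f_k$ vanish.

**Lemma 4.3** *For $0\le j,k\le N$ we have*

$$P_k\le\eta'\lambda\|AX_k\|^2,\qquad\|f_k\|^2=o(1)P_k, \tag{4.5}$$

$$\langle f_k,Y_k-U\rangle\ge-\Big(\frac1{2\alpha}+o(1)\Big)P_k,\qquad U\in\{X_j,Y_j,0\}. \tag{4.6}$$

*If $|j-k|\le m_0$ and $U\in\{X_j,Y_j\}$, then $\langle f_k,Y_k-U\rangle=o(1)P_k$.*

*Proof* For small $\omega$, $e^{-\lambda'\omega^2}\le|\Lambda(\mathrm i\omega)|^2\le1$. The components $l=k-m$ with $m\ge J$ therefore give

$$\frac{\lambda\|AX_k\|^2}{P_k}\ge\frac\lambda{\lambda'}\cdot\frac1{s_k}\sum_{m=J}^k\Theta(1+m/s_k).$$

If $k\ge(\Sigma-1)s_k$, the sum contains a Riemann sum for the integral in (4.3), apart from its first $J$ terms. The first bound in (4.5) follows for large $s_0$. If $k<(\Sigma-1)s_k$, then $P_k\le(\Sigma/N)^a$, and the component in $\mathbb C$ suffices by the choice of $C_*$.

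At most $J$ components of $f_k$ are nonzero. For each of them, $P_l=(1+o(1))P_k$ and $\Lambda(\mathrm i\omega_l)^{k+1-l}=1+o(1)$. This gives the second bound in (4.5).

Since $\log\Lambda(\mathrm i\omega)=-\mathrm i\alpha\omega-\lambda\omega^2/2+O(|\omega|^3)$, we have, uniformly in $m\ge0$,

$$\big|\Lambda(\mathrm i\omega)^m-e^{-m(\mathrm i\alpha\omega+\lambda\omega^2/2)}\big|=O\big(m|\omega|^3e^{-m\lambda\omega^2/4}\big)=O(|\omega|).$$

Hence, for $U\in\{X_j,Y_j\}$,

$$-\langle f_k,U\rangle=\frac{P_k}{\alpha J}\sum_{l:\,0\le k-l<J}\phi(j-l)\,\Gamma_l(j-l)+o(1)P_k,$$

where $\Gamma_l(m)=\int e^{-m\lambda\omega_l^2/2}\cos(\alpha m\omega_l)\,d\pi$. Only terms with $j>l$ contribute.

A Gaussian and a triangle function have nonnegative Fourier transforms, and so does their product. Thus $\Gamma_l(m)\ge0$ for $m\ge0$. Also $\Gamma_l(m)=1+o(1)$ for $0\le m\le J+m_0$. Now (4.6) follows from $\sum_{m=0}^{J-1}\phi(m)\le J/2$. The last assertion follows from $|\phi(j-l)-\phi(k-l)|\le m_0/J$. □

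### 4.3 Construction of the mapping

*Proof of Theorem 4.1* We work in the orthogonal sum of the slow space and $L^2(\Psi;\mathbb C)$. Put

$$\rho_k^2=\frac{\gamma-\alpha}\Delta\|AX_k\|^2,\qquad x_k=(X_k,\rho_kz_k),\qquad v_k=\frac{x_k-x_{k+1}}\alpha ,$$

with $\rho_k>0$. By (4.4) and (4.5), $AY_k+f_k=AX_k+o(1)\rho_k$. Since $\|A\|=o(1)$, also $\rho_{k+1}=(1+o(1))\rho_k$. Hence

$$v_k=(AY_k+f_k,\ \rho_k\mu\zeta_k+o(1)\rho_k).$$

The definition of $\eta$ and (4.5) give

$$\mathcal M(\rho_k\zeta_k)\ge\frac\eta{2\alpha}\lambda\|AX_k\|^2\ge\frac\eta{\eta'}\cdot\frac{P_k}{2\alpha}. \tag{4.7}$$

For $r_k^0=(AX_k,\rho_k\mu z_k)$, equation (4.1) yields

$$\gamma\langle r_k^0,v_k\rangle-\alpha\|v_k\|^2=(\gamma-\alpha)\|AX_k\|^2-\Delta\rho_k^2+o(1)\rho_k^2=o(1)\rho_k^2 .$$

Moreover, $\langle(0,\rho_k\mu\zeta_k),v_k\rangle=(W+o(1))\rho_k^2$. So there are real numbers $\epsilon_k=o(1)$ such that $r_k=r_k^0+\epsilon_k(0,\rho_k\mu\zeta_k)$ satisfies exactly

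$$\gamma\langle r_k,v_k\rangle=\alpha\|v_k\|^2,\qquad0\le k\le N. \tag{4.8}$$

Put $y_k=x_k-r_k=(Y_k,\rho_k\zeta_k+o(1)\rho_k)$.

Let $F_0$ act as $A$ on the slow space, and as multiplication by $\mathrm i\operatorname{Im}\mu$ on the fast space. It is skew, and $\|F_0\|\le\nu-\kappa$. Define $G(0)=0$ and, for $0\le k\le N$,

$$G(x_k)=r_k-F_0x_k=\big(0,\ (\operatorname{Re}\mu)\rho_kz_k+o(1)\rho_k\big),$$

$$G(y_k)=v_k-F_0y_k=\big(f_k,\ (\operatorname{Re}\mu)\rho_k\zeta_k+o(1)\rho_k\big).$$

We verify (1.4), which also shows that $G$ is well defined. Take two different entries $u,u'$ of this list, with indices $k,j$. Let $U,U'$ be their slow components, and let $\rho_kf,\rho_jf'$ be the leading terms of their fast components. For the point $0$, these are taken to be zero. By (4.5), the left side of (1.4) minus the right side is at least

$$\mathcal M(\rho_kf-\rho_jf')+\mathbf 1_{u=y_k}\langle f_k,Y_k-U'\rangle+\mathbf 1_{u'=y_j}\langle f_j,Y_j-U\rangle-o(1)(\rho_k^2+\rho_j^2). \tag{4.9}$$

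There are two cases.

- Suppose that neither point is $0$ and $|j-k|\le m_0$. By Lemma 4.1, the first term is at least a fixed positive multiple of $\rho_k^2+\rho_j^2$, independent of $m_0$. By Lemma 4.3, the other terms are $o(1)(\rho_k^2+\rho_j^2)$.
- Suppose that one point is $0$ or $|j-k|>m_0$. Put $S=\mathcal M(\rho_kf)+\mathcal M(\rho_jf')$. The first term is at least $(1-o(1))S$. By (4.6) and (4.7), the other terms together are at least $-(\eta'/\eta+o(1))S$.

Since $\eta'<\eta$, the quantity (4.9) is positive in both cases for suitable $m_0,J,s_0$.

Extend $G$ by Lemma 1.2. Then $F=F_0+G$ is monotone and $\nu$-Lipschitz, with

$$F(0)=0,\qquad F(x_k)=r_k,\qquad F(y_k)=v_k .$$

Restrict $F$ to the real span of $x_0,\dots,x_{N+1},y_0,\dots,y_N$, and compose it with the orthogonal projection onto this span. All these properties are preserved, and the dimension is at most $2N+3$.

Start the method at $u^0=x_0$. If $u^k=x_k$, then $\tilde u^k=y_k$ and $d_1^k=d_2^k=v_k$. By (4.8), $\gamma\alpha_k^*=\alpha$, so $u^{k+1}=x_{k+1}$. Finally, (4.5) gives

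$$\|u^N-\tilde u^N\|^2\ge\|AX_N\|^2\ge\frac{s_0^{-a}}{\eta'\lambda},$$

which does not depend on $N$. The only nonzero component of $X_0$ is the one in $\mathbb C$, so $\|u^0\|^2=O(N^{1-a})$. This proves Theorem 4.1, and with it part 3 of Theorem 1.1. □

## 5 Concluding remarks

The general contraction methods converge for every $\gamma\in(0,2)$. However, for constant $\beta$ and $t>0$, their last iterate has the worst-case exponent of the extragradient method exactly when $\gamma\le2/(1+\nu^2)$. Beyond this value, maximizing the guaranteed progress of each step and then over-relaxing costs a power of $k$. The cap (3.17) removes the loss and requires no further evaluation of $F$.

The negative result is a worst-case statement in growing dimension. It concerns the last iterate only, and it does not contradict the experiments in [8].

Several questions are not settled here. We do not determine the exact exponent above the threshold, or whether the $o(1)$ at the threshold can be removed. The upper bound uses $t>0$ in Step 1 of Lemma 3.1, and we make no claim for constrained problems with $t=0$. Self-adaptive choices of $\beta$ are also outside its scope.
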